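# Robust Coarsening Is Completely at Random: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning on an incomplete observation is justified when the data are coarsened at random (*car*). Jaeger showed that a coarse data distribution has a generating procedure that stays *car* under changes of its parameters if and only if the distribution is coarsened completely at random (*ccar*), and if and only if it has an honest generating procedure. We give a short proof of this theorem in its full generality, including procedures that use infinitely many random choices. The main step reads off the constant coefficient of one polynomial. The remaining steps are direct applications of the definitions, once the input-output table of the procedure is taken as the coarsening variable. The argument needs no topology, no approximation of events, and no representation by partitions. It also shows that a procedure that is not honest fails to be *car* after an arbitrarily small change of finitely many parameters.

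## 1. Introduction

An observation often reveals only a set $U$ in which the true state of a system lies. It is then customary to condition on $U$, without modeling the process that selected this set for reporting. The *coarsened at random* (*car*) assumption of Heitjan and Rubin (1991) is what justifies this practice. It is a system of equations between probabilities, whereas our knowledge of an observational process usually concerns how the process works. One would therefore like to know which processes satisfy these equations by their construction alone.

Procedures that generate *car* data were studied by Gill, van der Laan, and Robins (1997) and by Grünwald and Halpern (2003). Jaeger (2005) formalized two requirements on such a procedure. It is *honest* if it uses no more information about the true state than it reports, and *robust* if it remains *car* when the probabilities of its random choices are altered. His main result on procedural models, Theorem 4.17, says that each requirement singles out the distributions that are *coarsened completely at random* (*ccar*). Gill and Grünwald (2008) later described general *car* mechanisms by uniform multicovers, noting that their procedure is not robust in this sense. More recently, Mathur, Zhang, Seaman, Bhattacharya, and Shpitser (2026) characterized missingness at random in causal graphs under a faithfulness assumption. The only earlier proof of Jaeger's theorem known to us is the one in his Appendix A.

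That proof has two substantial parts. The first derives honesty from robustness. It puts a compact topology on the space of random choices, uses regularity of measures to approximate an event by an open set, extracts a cylinder on which this event outweighs another, and estimates the effect of concentrating the distribution on that cylinder. The second part derives *ccar* from honesty. It divides the random choices into equivalence classes, constructs a partition of the state space from each class, and appeals to a separately proved representation of *ccar* distributions by partitions.

In this paper we replace the first part by a polynomial identity that holds for every cylinder, so that nothing has to be approximated, selected, or estimated. We replace the second part by a change of variable, which also removes the need for the representation theorem. Section 2 gives the definitions. Section 3 contains the proof, the sources of its ideas, and a consequence for small perturbations.

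## 2. Coarse Data and Procedural Models

All notions in this section are those of Jaeger (2005). Only the words *grouping* and *variation* are added, as abbreviations.

### 2.1 *Car* and *Ccar*

Let $W$ be a finite state space. A *coarse data distribution* $P$ is the joint distribution of a state $X\in W$ and an observation $Y\subseteq W$ such that $X\in Y$ with probability one. States of probability zero are allowed, and we write
$$S:=\{x\in W\mid P(X=x)>0\}.$$

**Definition 2.1** (Heitjan & Rubin, 1991; Jaeger, 2005, Definition 2.8) $P$ is *d-car* if
$$P(Y=U\mid X=x)=P(Y=U\mid X=x')\qquad(U\subseteq W;\ x,x'\in U\cap S). \tag{1}$$

Call a map $\varphi:W\to 2^W\setminus\{\emptyset\}$ a *grouping* if for all $x,x'\in S$
$$x\in\varphi(x),\qquad\text{and}\qquad x'\in\varphi(x)\ \Rightarrow\ \varphi(x')=\varphi(x). \tag{2}$$
For instance, the constant map with value $W$ is a grouping.

**Definition 2.2** (Jaeger, 2005, Definitions 2.5, 2.12, 2.13) A *coarsening variable* is a pair $(G,f)$, where $G$ is a random variable with values in a finite set $\Gamma$, and $f(\cdot,g)$ is a grouping for each $g\in\Gamma$. The distribution $P$ is *d-ccar* if it is the distribution of $(X,f(X,G))$ for a coarsening variable with $G$ independent of $X$.

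### 2.2 Honesty and Robustness

**Definition 2.3** (Jaeger, 2005, Definitions 4.1, 4.9) A *Bernoulli model* $(X,\boldsymbol G,f)$ consists of

- a $W$-valued random variable $X$;
- a finite or infinite sequence $\boldsymbol G=G_1,G_2,\ldots$ of random variables with values in finite sets $\Gamma_i$, such that $X,G_1,G_2,\ldots$ are independent;
- a measurable map $f:W\times\boldsymbol\Gamma\to2^W\setminus\{\emptyset\}$ such that $X\in f(X,\boldsymbol G)$ almost surely, where $\boldsymbol\Gamma:=\prod_i\Gamma_i$ carries the product $\sigma$-algebra.

The model *induces* the joint distribution of $X$ and $Y:=f(X,\boldsymbol G)$. It is called *car* (*ccar*) if that distribution is *d-car* (*d-ccar*).

Let $\mu$ be the distribution of $\boldsymbol G$, and put $A(x,U):=\{\boldsymbol g\mid f(x,\boldsymbol g)=U\}$. By independence,
$$P(Y=U\mid X=x)=\mu(A(x,U))\qquad(x\in S). \tag{3}$$

**Definition 2.4** (Jaeger, 2005, Definition 4.13) A Bernoulli model is *honest* if
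$$\mu\big(A(x,U)\setminus A(x',U)\big)=0\qquad(U\subseteq W;\ x,x'\in U\cap S). \tag{4}$$

The original definition also includes the case $x\in S\setminus U$. This adds nothing, because $A(x,U)$ is then null by (3).

**Definition 2.5** (Jaeger, 2005, Definition 4.16) A *variation* of a Bernoulli model is a Bernoulli model with the same $f$ and the same $S$, in which $\mu$ is replaced by a product distribution with the same null sets. A model is *robust car* (*robust ccar*) if all its variations, including the model itself, are *car* (*ccar*).

**Example 2.6** (after Jaeger, 2005, Example 4.2) A prize is behind door $X\in\{1,2,3\}$, chosen uniformly. A host tosses a fair coin $G_1\in\{0,1\}$. He opens the lower-numbered empty door on outcome $0$, and the higher-numbered one on outcome $1$. Let $Y$ be the set of doors left closed. Given $X$, each pair containing $X$ has probability $1/2$, so the model is *car*. It is not honest: for $U=\{1,3\}$ we have $A(1,U)=\{0\}$ and $A(3,U)=\{1\}$.

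## 3. Robustness and *Ccar*

### 3.1 The Equivalence

A *cylinder* is a set $\{\boldsymbol g\in\boldsymbol\Gamma\mid g_1=c_1,\ldots,g_n=c_n\}$, where $n=0$ gives $\boldsymbol\Gamma$ itself. Together with $\emptyset$, the cylinders are closed under intersection and generate the product $\sigma$-algebra. The uniqueness theorem for measures (e.g., Williams, 1991, Lemma 1.6) therefore says:

> *(U)* Two finite measures on $\boldsymbol\Gamma$ that agree on all cylinders are equal.

This is the only result we quote. It is the same fact by which the distributions of the independent $G_i$ determine $\mu$ in the first place. For a finite sequence $\boldsymbol G$ it is just additivity.

**Theorem 3.1** (Jaeger, 2005, Theorem 4.17) *For every coarse data distribution $P$, these four statements are equivalent:*

**(i)** *Some robust car Bernoulli model induces $P$.*

**(ii)** *Some robust ccar Bernoulli model induces $P$.*

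**(iii)** *Some honest Bernoulli model induces $P$.*

**(iv)** *$P$ is d-ccar.*

**Proof:** (i)⇒(iii). We show that a robust *car* model is honest. Fix $U$ and $x,x'\in U\cap S$, and write $A:=A(x,U)$, $B:=A(x',U)$.

Let $C=\{\boldsymbol g\mid g_1=c_1,\ldots,g_n=c_n\}$ be any cylinder, and let $d(\boldsymbol g)$ count the indices $i\le n$ with $g_i\ne c_i$. For $t>0$, let $\mu_t$ be the distribution whose density with respect to $\mu$ is proportional to $t^{d(\boldsymbol g)}$. This density is a finite product of positive factors, each depending on a single coordinate. Hence $\mu_t$ is a product distribution with the same null sets as $\mu$. Robustness and (3) give $\mu_t(A)=\mu_t(B)$. In other words, the polynomial
$$q(t):=\sum_{j=0}^n\Big(\mu(A\cap\{d=j\})-\mu(B\cap\{d=j\})\Big)\,t^j \tag{5}$$
vanishes for all $t>0$. Its constant coefficient $\mu(A\cap C)-\mu(B\cap C)$ is therefore zero.

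As $C$ was arbitrary, *(U)* shows that the measures $\mu(A\cap\cdot\,)$ and $\mu(B\cap\cdot\,)$ are equal. Evaluating them at the complement of $B$ gives $\mu(A\setminus B)=0$.

(iii)⇒(iv). Given an honest model, consider its table $T:=f(\cdot,\boldsymbol G)$. This is a random variable with values in the finite set of maps $W\to2^W\setminus\{\emptyset\}$, and it is independent of $X$. Almost surely $T$ is a grouping: each of the finitely many conditions in (2) holds with probability one, those of the first kind by (3) and $X\in Y$, and those of the second kind by (4). On the exceptional null event, redefine $T$ as the constant map with value $W$. Take the set of all groupings as the state space of $T$, and put $e(x,\varphi):=\varphi(x)$. Then $(T,e)$ is a coarsening variable, and $e(X,T)=Y$ almost surely. Thus $P$ is *d-ccar*.

(iv)⇒(ii). Let $(G,f)$ be as in Definition 2.2. Then $(X,G,f)$ is a Bernoulli model inducing $P$, with a sequence of length one. A variation preserves $f$, $S$, and the independence of $X$ and $G$. It therefore again satisfies Definition 2.2, and is *ccar*.

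(ii)⇒(i). It suffices that *d-ccar* implies *d-car*. For $(G,f)$ as in Definition 2.2 and $x,x'\in U\cap S$, condition (2) gives $A(x,U)=A(x',U)$. Now (1) follows from (3). $\square$

*Remark 1:* The order of the implications, the sets $A(x,U)$, and the idea of changing the distributions of the finitely many coordinates that define a cylinder come from Jaeger's proof. The other ingredients are also familiar, and our contribution is to see that they suffice here.

In statistical language, (i)⇒(iii) is a completeness argument in the sense of Lehmann and Scheffé (1950): the function $1_A-1_B$ has mean zero under all variations, and so vanishes almost surely. Comparing polynomial coefficients is the textbook way to prove completeness of the binomial family. General completeness theorems for product models are due to Landers and Rogge (1976) and Kagan, Malinovsky, and Mattner (2014). The direct proof of the latter authors uses conditional expectations and an induction over the coordinates, and then ends, like ours, with a generator closed under intersection. We do not use these theorems; (5) takes their place.

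The table $T$ is what Balke and Pearl (1994) call a response-function variable. Its level sets correspond to the equivalence classes in Jaeger's proof.

*Remark 2:* *Ccar* is often described as choosing a partition of $W$ independently of $X$ and reporting the block that contains $X$. The proof does not need this description, but yields it at once when $S=W$. The values of a grouping then cover $W$, and $z\in\varphi(x)\cap\varphi(x')$ implies $\varphi(x)=\varphi(z)=\varphi(x')$. So $T$ itself is the random partition.

### 3.2 Small Perturbations

Definition 2.5 permits large changes of the parameters, and the original proof uses them: it moves the probabilities $P(G_i=c_i)$ close to one. The polynomial (5) shows that small changes already suffice.

**Corollary 3.2** **(a)** *For each individual Bernoulli model, the properties robust car, robust ccar, and honest coincide.*

**(b)** *If a model is not honest, then there is a cylinder, prescribing $n$ coordinates, such that the variation given by $\mu_t$ is car for at most $n$ values of $t>0$. In particular, an arbitrarily small change in the distributions of $G_1,\ldots,G_n$ yields a variation that is not car.*

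**Proof:** (a) The proof of Theorem 3.1 passes from robust *ccar* to robust *car* to honest without changing the model. Conversely, (4) depends only on $f$, $S$, and the null sets of $\mu$. Every variation of an honest model is therefore honest, and hence *ccar*.

(b) Choose $x,x',U$ violating (4). The measures $\mu(A\cap\cdot\,)$ and $\mu(B\cap\cdot\,)$ differ, so by *(U)* they differ on some cylinder. For this cylinder, $q$ is a nonzero polynomial of degree at most $n$. The variation given by $\mu_t$ can be *car* only if $q(t)=0$. Finally, it changes only the distributions of $G_1,\ldots,G_n$, and these tend to the original ones as $t\to1$. $\square$

**Example 3.3** (continued from Example 2.6) For $x=1$, $x'=3$, $U=\{1,3\}$ and $c_1=0$, we obtain $q(t)=(1-t)/2$. Thus any bias of the coin destroys *car*.

Now let the host use the parity of $n$ independent fair coins instead. With $c_1=\cdots=c_n=0$ we obtain $q(t)=((1-t)/2)^n$, so again *car* fails for all $t\neq1$. If fewer than $n$ coins are altered, however, the parity remains fair and the model remains *car*. Hence the number of variables to be perturbed in Corollary 3.2 cannot be bounded in terms of $W$.

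## 4. Conclusion

We have derived Jaeger's four-way equivalence from the definitions and the uniqueness theorem for measures. Robustness turns each *car* equation into a polynomial identity. The constant coefficient of this identity says that the equation still holds when any finite initial part of the random choices is fixed. The two events whose probabilities the equation compares must then coincide almost surely, which is honesty. The table of an honest procedure, in turn, is already the independent coarsening variable that *ccar* requires.
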